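\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\uu}{\mathcal{U}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\hgamma}{\hat{\gamma}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{The Computational Cost of Non-Convexity \\ in Debiased Inference of Average Partial Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study average partial effects in sparse single-index models with an unknown, well-conditioned design, $n$ observations and about $\nu$ events. Up to logarithms, the parametric rate $\nu^{-1/2}$ is attainable when the sparsity is below $\sqrt{n}$. For $\nu \ge n^{3/5}$ we show that polynomial-time estimators attain it below $(n\nu)^{1/4}$ and, under the planted clique conjecture, no further. This gap occurs for every smooth link that is not affine. For all polynomial event rates, we also give a trade-off between running time and accuracy, with a matching lower bound for low-degree polynomials.
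\end{abstract}

\paragraph{Introduction}
In sparse linear models, a regularized estimate can be debiased with weights that solve a convex program \citep{athey2018,javanmard2014,zhang2014}. This gives $\sqrt n$-consistent inference at sparsity $k \ll \sqrt{n}/\log p$, and no amount of computation can do better \citep{cai2017}. Responding to \citet{wooldridge2020}, \citet{hirshberg2018} carry this approach over to average partial effects in single-index models. They point out that the regression functions of such a model do not form a convex class, and that the minimax weights prescribed by the general theory would be difficult to derive. They therefore balance a linearization of the model.

This leaves open whether non-convexity is a real obstacle. Are the exact minimax weights better than the linearized ones? If so, can some tractable method match them?

In this note, we show that the exact weights are better once outcomes carry less information than covariates, as they do when events are rare. We also show that only part of the improvement can be had in polynomial time, and we determine which part. With $\nu$ events among $n$ observations and $n^{3/5} \le \nu \ll n$, the sparsity conditions for $\sqrt{\nu}$-consistent inference are as follows, up to factors $n^{o(1)}$:
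\[
\underbrace{k \ll \nu^{1/2}}_{\text{guarantee for linearized weights}}
\qquad
\underbrace{k \ll (n\nu)^{1/4}}_{\text{sharp in polynomial time}}
\qquad
\underbrace{k \ll n^{1/2}}_{\text{sharp over all estimators}}.
\]
Sharpness of the middle condition is proved by reduction from planted clique. Between the last two thresholds, every confounder is observed and the data suffice to adjust for it, but no efficient algorithm can make the adjustment.

We observe $2n$ independent copies of $(X, Y) \in \RR^p \times \{0,1\}$, half of which will be used to fit a pilot estimator. The model and the estimand are
\begin{equation}
\label{eq:model}
\PP(Y = 1 \mid X) = \rho\, \Psi(X^T\theta), \qquad \tau = \theta_1\, \E\, \psi(X^T\theta), \qquad \psi = \Psi',
\end{equation}
where the link $\Psi$ and the scale $\rho \in (0,1]$ are known. Thus $\tau$ is the average partial effect of the first covariate, in units of $\rho$. We call this covariate $D$, and write $\partial$ for the derivative with respect to it. The case $\rho = 1$ is the model of \citet{hirshberg2018}. The choice $\Psi(s) = e^s/(1+\rho e^s)$ gives logistic regression with intercept shifted by $\log \rho$, the usual model for rare events \citep{wang2020}. Throughout,
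\[
k = \lfloor n^a \rfloor, \quad \nu = n\rho = n^b, \quad p = \lfloor n^c \rfloor, \quad L = \log n,
\]
for fixed rationals $0 < a < b \le 1$ and $c > \max\{1, 2a\}$.

We assume that $\Psi$ is smooth, that $\psi$ is bounded above and away from zero, and that each higher derivative is bounded. On $[-1,1]$, we also take $\Psi$ and $1 - \rho\Psi$ to be bounded above and below by positive constants. The link may depend on $n$, provided these bounds do not. For a large constant $K$, let $\pp$ be the set of laws satisfying \eqref{eq:model} and the following conditions.
\begin{enumerate}
\item[(i)] $\norm{\theta}_0 \le k$, and $|X^T\theta| \le 1$ almost surely.
\item[(ii)] For all unit vectors $u$, $\E (u^TX)^2 \ge 1/K$ and $\E \exp\{(u^TX)^2/K\} \le 2$.
\item[(iii)] Given the other covariates, $D$ has an absolutely continuous density $\pi$ on $\RR$, and the score $\alpha = -\partial \log \pi$ satisfies $\E\, \alpha(X)^4 \le K$.
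\end{enumerate}
By (i), only the values of $\Psi$ on $[-1,1]$ matter. Links such as the logistic or the probit are therefore covered after modifying them outside this interval, and any other fixed bound on the index can be absorbed into $\Psi$. We make no beta-min assumption. The score $\alpha$ is unknown, and need not be sparse or estimable.

\paragraph{Background: Convexity and Computation}
For linear functionals over a convex class, estimators that are affine in the outcomes are nearly minimax \citep{donoho1994}, and minimax weights yield efficient debiased estimators \citep{hirshberg2021}. Our functional is linear in the regression function, because integration by parts gives
\begin{equation}
\label{eq:parts}
\E\, \partial f(X) = \E\, \alpha(X) f(X)
\end{equation}
for every continuously differentiable Lipschitz $f$ \citep{powell1989}. The model class, however, is not convex. \citet{gu2026} have recently shown that balancing a general class of regression errors removes the first-order stochastic error of the pilot, without estimating the representer. Our analysis of the exact weights uses the same principle; our main concern is the cost of implementing it. Our tractable weights cancel higher Taylor terms, an idea also behind higher-order orthogonality \citep{bonhomme2024,mackey2018}.

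The closest hardness results that we know of are due to \citet{xie2026}. They consider linear regression with general loading vectors and $k \gg \sqrt{n}/\log p$, and give low-degree bounds and a reduction from sparse canonical correlation analysis. Their barrier does not arise for a single coordinate. Ours concerns a single covariate, appears at $k \ll \sqrt{n}$, and is caused by the curvature of the link. See also \citet{azar2024} for low-degree bounds in semi-supervised sparse classification.

Our reduction draws on work on sparse principal components \citep{berthet2013}. We use the Gaussianization step of \citet{ma2015}, the random rotations of \citet{brennan2018}, and the familiar device of guessing a clique vertex \citep{alon1998}. The additional difficulty is to simulate outcomes that follow a prescribed non-linear regression on a direction that the simulator does not know. Our low-degree bound uses the framework surveyed by \citet{kunisky2019} and moment matching along a hidden direction, as in \citet{diakonikolas2017}. Trade-offs obtained by searching over small supports appear in \citet{choo2021} and \citet{ding2024}.

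\paragraph{Debiasing Beyond Linearization}
Let $\htheta$ be a $k$-sparse pilot estimate fit on observations $n+1, \ldots, 2n$. We show below that a thresholded lasso satisfies $\norm{\htheta - \theta}_2 \le \bar r := C_0 \sqrt{kL/\nu}$ with probability tending to one, for a constant $C_0$. Write $\Pn$ for the average over the first $n$ observations. As in \citet{hirshberg2018}, we correct the plug-in estimate with weighted residuals,
\begin{equation}
\label{eq:est}
\htau = \Pn \Big[ \htheta_1 \psi(X^T\htheta) + \hgamma \big\{ Y/\rho - \Psi(X^T\htheta) \big\} \Big].
\end{equation}
Given a function class $\ff$ and $\lambda > 0$, we choose $\hgamma \in \RR^n$ to minimize, up to an additive error of one,
\begin{equation}
\label{eq:balance}
(\Pn \gamma^4)^{1/4} + I(\gamma)/\lambda, \qquad I(\gamma) = \sup_{f \in \ff} \big| \Pn (\partial f - \gamma f) \big|.
\end{equation}
The fourth power serves only to secure a central limit theorem. The \emph{exact weights} balance all plausible regression errors, $f_z(x) = \Psi(x^T\htheta + x^Tz) - \Psi(x^T\htheta)$:
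\[
\ff = \{ f_z : \norm{z}_0 \le 2k, \ \norm{z}_2 \le \bar r \}, \qquad \lambda = \bar r \sqrt{kL/n}.
\]
Here, merely evaluating $I(\gamma)$ is a non-convex problem.

To relax it, fix an integer $m \ge 1$, and let $t \in \{1, \ldots, k\}$, which may depend on $n$. Let $\uu_t$ be the set of $t$-sparse vectors with entries in $n^{-2}\mathbb{Z}$ and Euclidean norm at most one. Let $\chi$ be a smooth function with $\chi(s) = s$ on $[-L,L]$, $|\chi| \le 2L$ and $|\chi'| \le 1$. The \emph{weights of order $m$ and block size $t$} use
\[
\ff = \Big\{ \Psi^{(l)}(x^T\htheta) \prod_{j=1}^l \chi(u_j^Tx) : 1 \le l \le m, \ u_j \in \uu_t \Big\}, \qquad \lambda = L^m\sqrt{tL/n}.
\]
This class has $n^{O(t)}$ elements, so \eqref{eq:balance} is a convex program that can be solved in time $n^{O(t)}$. The case $m = t = 1$ is a version of the linearized weights of \citet{hirshberg2018}. With $m=2$ and $t=1$ we also balance all pairwise interactions, although the index contains none. Our bounds involve the quantities
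\begin{equation}
\label{eq:em}
e_m(t) = \Big(\frac{k}{\nu}\Big)^{m/2} \min\bigg\{ 1, \ \Big(\frac{k^m}{t^{m-1} n}\Big)^{1/2} \bigg\}.
\end{equation}

\begin{theo}
\label{theo:upper}
Uniformly over $\pp$, $\htau - \tau = O_P(\nu^{-1/2} + B)$. For the exact weights, $B = kL/\sqrt{n\nu}$. For the weights of order $m$ and block size $t$,
\begin{equation}
\label{eq:B}
B = L^{C} \bigg\{ \sqrt{\frac{t}{n}} \sum_{l=1}^m \Big(\frac{k^2}{t\nu}\Big)^{l/2} + \Big(\frac{k}{\nu}\Big)^{(m+1)/2} \bigg\},
\end{equation}
where $C$ depends only on $m$, and the last term can be dropped if $\Psi$ is affine. A suitable bounded choice of $m$ gives $B \lesssim L^C \max_{l \ge 1} e_l(t)$.

Suppose also that $b<1$ and $B = o(\nu^{-1/2})$, and let $\hat V = \Pn \hgamma^2 |\Psi(X^T\htheta)|$. Then for any fixed $\eta > 0$, the interval $\htau \pm (1.96\, \hat V^{1/2} + \eta)\nu^{-1/2}$ has length $O_P(\nu^{-1/2})$ and uniform asymptotic coverage at least $95\%$.
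\end{theo}

The exact weights are minimax rate optimal.

\begin{theo}
\label{theo:stat}
There is $c_0 > 0$ such that, for all large $n$, every estimator satisfies
\[
\sup_{P \in \pp} P\Big( |\htau - \tau| \ge c_0 \big\{ \nu^{-1/2} + kL/\sqrt{n\nu} \big\} \Big) \ge 1/3.
\]
\end{theo}

We now turn to our main result. Call the link \emph{$m$-curved} if $\liminf_n |\Psi^{(m)}(s_0)| > 0$ for some fixed $s_0 \in (-1,1)$. A link that does not depend on $n$ is $2$-curved exactly when it is not affine on $[-1,1]$. For $b<1$, the rare-events logistic link is $m$-curved for every $m$.

The planted clique problem is to distinguish the random graph $G(N,1/2)$ from the same graph with a clique added on $\kappa$ random vertices. The \emph{planted clique conjecture} states that, for any $\epsilon>0$, no randomized polynomial-time test does so with vanishing error probabilities along a sequence with $N \to \infty$ and $\kappa \le N^{1/2-\epsilon}$. As is customary in reductions to continuous problems, we charge unit cost for real arithmetic and for standard univariate random draws, and likewise for evaluating $\Psi$, its derivatives and its inverse. See \citet{ma2015} on discretization.

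\begin{theo}
\label{theo:clique}
Suppose that $1/2 \le b < 1$, that $\Psi$ is $2$-curved, and that the planted clique conjecture holds. Then for every randomized polynomial-time estimator, every $\epsilon > 0$ and all large $n$,
\[
\sup_{P \in \pp} P\bigg( |\htau - \tau| > n^{-\epsilon}\, \frac{k}{\nu} \min\Big\{1, \frac{k}{\sqrt n}\Big\} \bigg) > 1/3.
\]
\end{theo}

\begin{coro}
\label{coro:main}
Let $3/5 \le b < 1$, let $\Psi$ be $2$-curved, and assume the planted clique conjecture. For every $a<b$, the optimal polynomial-time rate is $\nu^{-1/2} + e_2(1)$, up to arbitrarily small powers of $n$. The rate $\nu^{-1/2}$ is attainable if and only if $a < 1/2$. It is attainable in polynomial time if $a < (1+b)/4$, and is not if $a > (1+b)/4$. For an affine link, in contrast, it is attainable in polynomial time for all $a<1/2$.
\end{coro}

The hard instances have the kind of confounding that motivated \citet{hirshberg2018}: many covariates with weak effects on the outcome are related to the focal variable. The outcome depends on $r\,v^TX$ for a sparse unit vector $v$, and $D$ changes the \emph{variance} of $v^TX$ by an amount of order $\delta$. A curved link turns this into a spurious effect of order $\delta r^2$. The outcomes do not reveal $v$ when $r^2 \ll k/\nu$. The covariates may determine $v$, but finding it is hard when $\delta \ll k/\sqrt{n}$.

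These instances have $\theta_1 = 0$, so the barrier applies even to testing whether the focal variable has any effect. Moreover, the proof of Theorem~\ref{theo:upper} uses only that \eqref{eq:balance} is $O_P(1)$ at $\hgamma$. In the range $(1+b)/4 < a < 1/2$ it is therefore hard to minimize the exact criterion, even up to a small power of $n$.

For rarer events, the terms $e_m$ with $m \ge 3$ matter. Our last result shows that every one of them is necessary for low-degree methods, at every block size.

\begin{theo}
\label{theo:degree}
Let $\Psi$ be $m$-curved, let $1 \le t \le k$, and fix $\epsilon > 0$. There is a law $Q \in \pp$ with $\tau(Q) \ge n^{-\epsilon} e_m(t)$ for large $n$, and a mixture $\bar P$ of sampling distributions from laws in $\pp$ with $\theta_1 = 0$, such that
\[
|\E_{\bar P} f - \E_Q f| \le o(1) \cdot \mathrm{Var}_Q(f)^{1/2}.
\]
This holds uniformly over statistics $f$ that are polynomials of degree at most $t\, n^{\epsilon/\{m(m+1)\}}$ in the non-focal covariates, with coefficients that are arbitrary square-integrable functions of $(D_i,Y_i)_{i \le 2n}$.
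\end{theo}

For rare-events logistic regression, then, the rate $\nu^{-1/2} + \max_m e_m(t)$ is attained up to logarithms in time $n^{O(t)}$, and polynomials of degree $t$ cannot improve on it by any power of $n$. At $t = 1$, the resulting threshold for the parametric rate is
\[
a^*(b) = \min_{m \ge 1} \max\Big\{ \frac{(m-1)b}{m}, \ \frac{1 + (m-1)b}{2m} \Big\},
\]
which is below the statistical threshold $\min\{b, 1/2\}$ for every $b<1$. For $b \ge 3/4$, taking $m=2$ and $t = \min\{k, \lceil 1/\rho \rceil\}$ in \eqref{eq:B} closes the gap in time $n^{O(1/\rho)}$.

We end our discussion with the limits of these results. For $b < 3/5$, our reduction does not reach $a^*(b)$. There, and for super-polynomial running times, Theorem~\ref{theo:degree} is evidence of hardness, but proves it only for a restricted class of methods. We study rates and make no claim about efficient variances. Finally, at $\rho = 1$ there is no gap: Theorems~\ref{theo:upper} and~\ref{theo:stat} show that linearization is then minimax up to logarithms.

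\paragraph{Proof of Theorem \ref{theo:upper}.}
We start with the pilot; in this step, averages are over the pilot sample. Let $G' = \Psi$, and let $\tilde\theta$ minimize the convex function $\Pn\{G(X^T\vartheta) - Y X^T\vartheta/\rho\} + \lambda_0\norm{\vartheta}_1$. Given $X$, the error $\varepsilon = Y/\rho - \Psi(X^T\theta)$ is centered, with $|\varepsilon| \le 1/\rho$ and variance $O(1/\rho)$. By (ii) and Rosenthal's inequality with a fixed exponent larger than $2c$,
\begin{equation}
\label{eq:fourth}
\E \max_{j \le p} \Big| \frac1n \sum_{i} X_{ij}^4 - \E X_{1j}^4 \Big| = o(1),
\end{equation}
and $\max_{i,j}|X_{ij}| \le L$ with probability tending to one. Bernstein's inequality then gives $2\norm{\Pn \varepsilon X}_\infty \le \lambda_0$ with probability tending to one, when $\lambda_0$ is a large multiple of $\sqrt{L/\nu}$.

On this event, compare the objective at $\tilde\theta$ and at $\theta$. With $\Delta = \tilde\theta - \theta$ and $S$ the support of $\theta$,
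\[
(\inf \psi)\, \Pn (X^T\Delta)^2 \le \lambda_0 \big( 3\norm{\Delta_S}_1 - \norm{\Delta_{S^c}}_1 \big).
\]
Under (ii) and $k \log p = o(n)$, with probability tending to one, $\Pn (X^T\Delta)^2 \gtrsim \norm{\Delta}_2^2$ for all $\Delta$ with $\norm{\Delta_{S^c}}_1 \le 3\norm{\Delta_S}_1$ \citep{rudelson2013}. Hence $\norm{\Delta}_2 \lesssim \lambda_0\sqrt{k}$. Let $\htheta$ retain the $k$ entries of $\tilde\theta$ of largest magnitude, which at most doubles the error. We now condition on a pilot with $\norm{\htheta - \theta}_2 \le \bar r$. Since $\norm{\theta}_2 \le \sqrt{K}$, we have $|\htheta_1| \lesssim 1$.

Our second step is to show that $\E\, I(\alpha) \lesssim \lambda$, where $\alpha$ stands for the weights $\alpha(X_i)$. By \eqref{eq:parts}, $I(\alpha)$ is the supremum of a centered empirical process. For the finite classes, $|\partial f - \alpha f| \lesssim L^m(1+|\alpha|)$ and $\log|\ff| \lesssim tL$, so the claim follows from symmetrization and the sub-Gaussian maximal inequality. For the exact class,
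\[
\partial f_z(x) = (\htheta_1 + z_1)\big\{\psi(x^T\htheta + x^Tz) - \psi(x^T\htheta)\big\} + z_1\psi(x^T\htheta).
\]
The last term contributes $O(\bar r/\sqrt{n})$, and the factor $\htheta_1 + z_1$ is bounded. Put $w_i = 1 + |\alpha(X_i)|$. At $X_i$, both the term in braces and $\alpha f_z$ are $O(1)$-Lipschitz functions of $w_iX_i^Tz$ that vanish at zero. Symmetrization with random signs $\sigma_i$ and the contraction inequality \citep[Theorem 4.12]{ledoux1991} bound their contributions by a multiple of
\[
\bar r \sqrt{k}\; \E \norm{\Pn \sigma w X}_\infty \lesssim \bar r \sqrt{kL/n}\; \E \Big[ (\Pn w^4)^{1/4} \max_j \Big(\frac1n \sum_i X_{ij}^4\Big)^{1/4} \Big] \lesssim \lambda,
\]
by (iii) and \eqref{eq:fourth}. Comparing \eqref{eq:balance} at $\hgamma$ and at $\alpha$, we conclude in both cases that
\begin{equation}
\label{eq:feasible}
\Pn \hgamma^4 = O_P(1), \qquad I(\hgamma) = O_P(\lambda).
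\end{equation}

Our third step is to bound the error. With $z = \theta - \htheta$, we have the identity
\begin{equation}
\label{eq:decomp}
\htau - \tau = \Pn \hgamma\varepsilon + \big\{\theta_1\Pn \psi(X^T\theta) - \tau\big\} - \Pn(\partial f_z - \hgamma f_z).
\end{equation}
The weights do not depend on $Y_1, \ldots, Y_n$. Given the covariates, the first term is thus centered with variance $V/\nu$, where $V = \Pn \hgamma^2\Psi(X^T\theta)\{1 - \rho\Psi(X^T\theta)\} = O_P(1)$. The second term is $O_P(n^{-1/2})$. For the exact weights, the third is at most $I(\hgamma) = O_P(kL/\sqrt{n\nu})$ in absolute value.

For the relaxed weights, split $z$ into at most $3k/t$ blocks $z^{(j)}$ with disjoint supports of size at most $t$. Round the entries of $z^{(j)}/\norm{z^{(j)}}_2$ toward zero to get $u_j \in \uu_t$, and set $\tilde z = \sum_j \norm{z^{(j)}}_2\, u_j$. Then
\[
\textstyle \sum_j \norm{z^{(j)}}_2 \le \bar r\sqrt{3k/t}, \qquad \norm{\tilde z}_2 \le \bar r, \qquad \norm{z - \tilde z}_2 \le 1/n.
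\]
Replacing $z$ by $\tilde z$ changes the third term of \eqref{eq:decomp} by $O_P(1/n)$. Now expand
\[
f_{\tilde z}(x) = \sum_{l=1}^m \frac{1}{l!}\Psi^{(l)}(x^T\htheta)(x^T\tilde z)^l + R(x), \qquad |R(x)| + |\partial R(x)| \lesssim |x^T\tilde z|^{m+1} + \bar r\,|x^T\tilde z|^m.
\]
As $\tilde z$ is fixed given the pilot, (ii), \eqref{eq:feasible} and the Cauchy--Schwarz inequality give $\Pn(\partial R - \hgamma R) = O_P(\bar r^{m+1})$. If $\Psi$ is affine, then $R=0$.

With probability tending to one, $|u_j^TX_i| < L$ for all $i$ and $j$. The $l$-th Taylor term then agrees near every $X_i$ with a linear combination of elements of $\ff$, whose coefficients have absolute sum at most $(\bar r\sqrt{3k/t})^l$. Together with \eqref{eq:feasible}, this proves \eqref{eq:B}.

To choose $m$, fix $m_0$ with $(k/\nu)^{m_0/2} \le 1/n$, and take the largest $m \le m_0$ with $k^m \le t^{m-1}n$. For $l \le m$, the $l$-th term in braces in \eqref{eq:B} equals $e_l(t)$. The last term equals $e_{m+1}(t)$ if $m<m_0$, and is at most $1/n \le e_1(t)$ otherwise.

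Finally, suppose that $b<1$ and $B = o(\nu^{-1/2})$. Then $\sqrt{\nu}(\htau - \tau) = \sqrt{\nu}\,\Pn\hgamma\varepsilon + o_P(1)$. Given the covariates, this is a sum of independent terms whose absolute third moments add up to $O(\nu^{-1/2}\Pn|\hgamma|^3) = o_P(1)$. By Lindeberg's argument, its conditional law is within $o_P(1)$ of $\nn(0,V)$ in L\'evy distance. Also, $|\hat V - V| \lesssim (\Pn\hgamma^4)^{1/2}[\{\Pn(X^Tz)^2\}^{1/2} + \rho] = o_P(1)$. The claims about the interval follow. \qed

\paragraph{Proof of Theorems \ref{theo:stat} and \ref{theo:degree}.}
Both results use one family of laws. Suppose that $\Psi$ is $m$-curved at $s_0$; this always holds for $m=1$. Write $X = (D, 1, W)$ with $W \in \RR^{p-2}$. Let $q$ be the Beta$(6,6)$ density, for which $\int (q'/q)^4 q < \infty$, and let $\phi$ denote standard Gaussian densities. Let $r$ and $\delta$ lie between two fixed negative powers of $n$.

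For $T \sim \nn(0,1)$, put $\omega(s) = 1\{|s| \le L\}/\PP(|T| \le L)$. Let $g$ be the $m$-th Legendre polynomial divided by $\phi$ on $[-1,1]$ and zero elsewhere, scaled so that $|g| \le 1$. Then $\E\, g(T)T^l$ vanishes for $0 \le l<m$ but not for $l = m$. Hence
\[
A_0 = \E\, \omega(T)\Psi(s_0 + rT), \qquad A_1 = \E\, \omega(T) g(T)\Psi(s_0 + rT)
\]
satisfy $A_0 = \Psi(s_0) + O(r)$ and $|A_1| \asymp r^m$. Set $\beta = \delta|A_1|/(2\sup\psi)$, choose $s_1 = s_0 + O(r)$ so that $\int q(x)\Psi(s_1 + \beta x)\,dx = A_0$, and define
\[
h(d) = \{\Psi(s_1 + \beta d) - A_0\}/(\delta A_1).
\]
Then $\int qh = 0$ and $|h'| \le 1/2$, so $|h| \le 1/2$ on $[0,1]$.

Under $Q$, let $(D,W)$ have density $q(d)\phi(w)$, and let $\theta = (\beta, s_1, 0)$. For a $(k-1)$-sparse unit vector $v$, let $P_v$ have $\theta = (0, s_0, rv)$ and covariate density
\[
q(d)\,\phi(w)\,\omega(v^Tw)\,\{1 + \delta h(d) g(v^Tw)\}.
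\]
These laws belong to $\pp$ for large $n$. Condition (i) holds because $rL \to 0$. Condition (ii) holds under $Q$. It carries over to $P_v$ because the ratio of the covariate densities is at most $2$, and is at least $1/2$ outside an event of $Q$-probability $o(1)$. Condition (iii) holds because $|\alpha| \le |q'/q| + 1$.

We have $\tau(P_v) = 0$ and $\tau(Q) \asymp \delta r^m$. Under $P_v$, $D$ has density $q$ and
\[
P_v(Y = 1 \mid D) = \rho\{A_0 + \delta h(D)A_1\} = \rho\Psi(s_1 + \beta D),
\]
so $(D,Y)$ has the same law under $P_v$ as under $Q$.

Next we study the likelihood ratio. With $T = v^TW$, it is
\[
\ell_v = \omega(T)\{1 + \delta h(D)g(T)\}(1 + \zeta),
\]
where $1 + \zeta$ is the ratio of the two conditional probabilities of the observed $Y$. On $\{|T| \le L\}$, $|\zeta| \lesssim r(1 + |T|)(Y + \rho)$. Since $\E(\omega(T) - 1)^2$ decays faster than any power of $n$,
\begin{equation}
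\label{eq:lr}
\E_Q\{\ell_v - 1 - \delta h(D)g(T)\}^2 \lesssim \rho r^2.
\end{equation}
Expand in orthonormal Hermite polynomials, $\ell_v = 1 + \sum_{l \ge 1} c_l(D,Y)\mathrm{He}_l(T)$. The constant term is one because the laws of $(D,Y)$ agree, and the $c_l$ do not depend on $v$. Let $\lambda_l = \E_Q c_l^2$. By \eqref{eq:lr} and the choice of $g$, we have $\sum_{l<m}\lambda_l \lesssim \rho r^2$ and $\sum_l \lambda_l \lesssim \rho r^2 + \delta^2$.

Recall that $\E_Q\, \mathrm{He}_l(v^TW)\mathrm{He}_{l'}(v'^TW) = 1\{l = l'\}(v^Tv')^l$. The full-sample likelihood ratios for $v$ and $v'$ therefore have inner product $F(v^Tv')$ under $Q$, where
\begin{equation}
\label{eq:F}
F(x) = \Big(1 + \sum_{l \ge 1}\lambda_l x^l\Big)^{2n} \le \exp\big\{C(\nu r^2 x + n\delta^2 x^m)\big\} \quad \text{for } x \in [0,1].
\end{equation}
Their projections on polynomials of degree at most $J$ in $W_1, \ldots, W_{2n}$ have inner product $F_{\le J}(v^Tv')$, where $F_{\le J}$ is the power series of $F$ truncated at degree $J$.

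Let $k' = k-1$, and let $\bar P$ be the mixture over $v = 1_S/\sqrt{k'}$, with $S$ uniform among sets of size $k'$. For two independent draws, $v^Tv' = j/k'$, where the overlap $j$ satisfies
\begin{equation}
\label{eq:overlap}
\PP(j \ge i) \le \{k^2/(p-2)\}^i \le n^{-\epsilon_0 i}
\end{equation}
for some fixed $\epsilon_0 > 0$.

For Theorem~\ref{theo:stat}, take $m = 1$ and $\nu r^2 = n\delta^2 = c_1kL$. For small $c_1$, \eqref{eq:F} gives $F(j/k') \le n^{\epsilon_0 j/2}$. By \eqref{eq:overlap}, the chi-squared divergence $\E F(j/k') - 1$ of $\bar P$ from $Q^{2n}$ tends to zero, while $\tau(Q) \asymp kL/\sqrt{n\nu}$. Next, take the covariate law of $Q$ with $\theta = 0$ and with $\theta = (c_1\nu^{-1/2}, 0, \ldots, 0)$. The two sampling distributions have Kullback--Leibler divergence $O(c_1^2)$, and their effects differ by an amount of order $\nu^{-1/2}$. Le Cam's testing bound, applied to whichever separation is larger, proves the theorem.

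For Theorem~\ref{theo:degree}, put $\eta = \epsilon/(m+1)$ and $J = t n^{\eta/m}$, and take
\[
\nu r^2 = n^{-\eta}k, \qquad n\delta^2 = n^{-\eta}\min\{n, \ k^m/t^{m-1}\}.
\]
Then $\tau(Q) \asymp n^{-\epsilon/2}e_m(t)$. For real $0 \le j \le \min\{J,k'\}$ and large $n$, \eqref{eq:F} gives
\[
\log F(j/k') \le C' n^{-\eta} j \{1 + (j/t)^{m-1}\} \le j.
\]
For $J < j \le k'$, since $F$ has non-negative coefficients,
\[
F_{\le J}(j/k') \le (j/J)^J F(J/k') \le e^{j-J}e^J = e^j.
\]
So the projected likelihood ratio of $\bar P$ has squared norm at most $\E e^j$, which is $1 + o(1)$ by \eqref{eq:overlap}. Its constant component is one, and the Cauchy--Schwarz inequality gives the claim. \qed

\paragraph{Proof of Theorem \ref{theo:clique}.}
It suffices to prove the claim with $5\epsilon$ in place of $\epsilon$, for small rational $\epsilon$. Set
\[
\kappa = \lceil \max\{\sqrt n, k\} \rceil, \qquad N = 2\lceil \kappa^2 n^{\epsilon} \rceil, \qquad \delta = n^{-2\epsilon}k/\kappa, \qquad r^2 = n^{-2\epsilon}k/\nu.
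\]
Then $N \ge \kappa^{2+\epsilon}$, so the conjecture applies to $(N,\kappa)$. Also $\delta r^2 \asymp n^{-4\epsilon}e_2(1)$, and $r^2 \lesssim \delta$ because $b \ge 1/2$.

We start by approximating the odds with functions that preserve Gaussian mixtures. Let $\Lambda = \Psi/(1 - \rho\Psi)$, so that the odds of an event at index $s$ are $\rho\Lambda(s)$. Since $\rho \to 0$, $|\Lambda''(s_0)| \asymp 1$. Fix $M \ge 2$ such that $(rL)^{M+1} \le n^{-2}$ for large $n$. We claim that there are constants $C$ and $\xi_0, \ldots, \xi_M$, and positive weights $w_l \asymp 1$, such that $A(x) = \sum_l w_l e^{\xi_l x}$ satisfies
\begin{equation}
\label{eq:odds}
A(x)e^{-Cx^2/2} = \Lambda(s_0 + x) + O(|x|^{M+1}) \quad \text{near } x = 0.
\end{equation}
To see this, let $x_l$ and $w_l^0 > 0$ be the nodes and weights of the $(M+1)$-point Gauss quadrature rule for $\nn(0,1)$. Solve the Vandermonde system
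\[
\sum_l w_l x_l^j = \frac{d^j}{dy^j}\Big\{\Lambda\big(s_0 + y/\sqrt{C}\big)e^{y^2/2}\Big\}\Big|_{y=0}, \qquad j = 0, \ldots, M.
\]
The right side is $\Lambda(s_0)$ times the $j$-th Gaussian moment, plus $O(C^{-1/2})$. Thus $w_l = \Lambda(s_0)w_l^0 + O(C^{-1/2})$, which is positive for a large constant $C$. Taking $\xi_l = \sqrt{C}x_l$ proves the claim.

Our second step is to construct the two hypotheses. Let $v$ be a $(k-1)$-sparse unit vector in $\RR^{p-2}$, and let $\phi_u$ be the density of $\nn(0, I + \delta u\, vv^T)$. With $q$ the Beta$(6,6)$ density, define a law $\tilde P_v$ of $(U,W,Y)$ through the density proportional to
\[
q(u)\,\phi_u(w) \times \begin{cases} \exp\{Cr^2(v^Tw)^2/2\} & \text{if } y = 0, \\ \rho\, A(r\,v^Tw) & \text{if } y = 1. \end{cases}
\]
Write $\sigma^2 = 1 + \delta U$. Integrating out $w$ shows that the law of $(U,Y)$ does not depend on $v$. The density of $U$ is $q$ times a positive function whose logarithm is bounded and has bounded derivative. The odds of $Y=1$ given $U$ are $\rho\,\Gamma(r^2\sigma^2)$, where
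\[
\Gamma(x) = (1 - Cx)^{1/2}\sum_l w_l e^{\xi_l^2x/2}.
\]
By \eqref{eq:odds}, $\Gamma(0) = \Lambda(s_0)$ and $\Gamma'(0) = \{A''(0) - CA(0)\}/2 = \Lambda''(s_0)/2$. Hence $H = \Lambda^{-1} \circ \Gamma$ has $H(0) = s_0$, and satisfies $|H'| \asymp 1$ and $|H''| \lesssim 1$ near zero. Define
\[
D = \frac{H(r^2\sigma^2) - H(r^2)}{\delta r^2}, \qquad \text{so that} \qquad \tilde P_v(Y = 1 \mid D) = \rho\,\Psi\big(H(r^2) + \delta r^2 D\big).
\]
The map $U \mapsto D$ has derivative of order one in absolute value, and bounded second derivative.

Completing squares gives a representation of $W$ under $\tilde P_v$:
\begin{equation}
\label{eq:rep}
W = (\mu + \varsigma Z)\,v + E,
\end{equation}
where $Z \sim \nn(0,1)$, $E \sim \nn(0,I)$ and $(D,Y,\mu,\varsigma)$ are independent. If $Y = 0$, then $\mu = 0$ and $1 + \varsigma^2 = \sigma^2/(1 - Cr^2\sigma^2)$. If $Y = 1$, then $\varsigma^2 = \delta U$, and $\mu = \xi_l r\sigma^2$ with probability proportional to $w_l e^{\xi_l^2r^2\sigma^2/2}$. In particular, $(D,Y,\mu,\varsigma)$ can be simulated without knowing $v$, and
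\begin{equation}
\label{eq:sizes}
\varsigma^2 \lesssim \delta, \qquad |\mu| \lesssim rY.
\end{equation}

Put $X = (D,1,W)$. Under $Q$, let $(D,Y)$ have the law above and let $W \sim \nn(0,I)$ be independent of it. Then $Q \in \pp$, with $\theta = (\delta r^2, H(r^2), 0)$ and $\tau(Q) \asymp \delta r^2$. Under $P_v$, let $X$ have its $\tilde P_v$-law conditioned on $|v^TW| \le L$, and let $Y$ follow \eqref{eq:model} with $\theta = (0,s_0,rv)$. Then $\tau(P_v) = 0$.

We check that $P_v \in \pp$. Condition (i) holds because $rL \to 0$. Condition (ii) follows from \eqref{eq:rep} and \eqref{eq:sizes}: $\mu + \varsigma Z$ has vanishing sub-Gaussian norm, and we condition on an event of probability $1 - o(1)$. For (iii), the density of $U$ given $W$ is proportional to $q(u)\phi_u(W)$. Its logarithmic derivative is $q'/q + O(1 + (v^TW)^2)$, which has bounded fourth moment, and the change of variables to $D$ preserves this.

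Under $\tilde P_v$, the odds of $Y=1$ given $X$ are $\rho A(x)e^{-Cx^2/2}$ at $x = r\,v^TW$. So by \eqref{eq:odds} and the choice of $M$,
\begin{equation}
\label{eq:tv}
\mathrm{TV}(P_v^{2n}, \tilde P_v^{2n}) = O(1/n).
\end{equation}

Our third step is to turn a graph on $N$ vertices into data. Take the adjacency submatrix whose rows are the first $N/2$ vertices and whose columns are $\lfloor Nk/(2\kappa) \rfloor$ of the others. For small $\epsilon$ there are fewer than $p-2$ such columns, because $c > \max\{1,2a\}$. Pad with independent fair bits to obtain $p-2$ columns. If a clique is planted, it meets the rows in a set $R$ and the columns in a set $S$. With probability tending to one, $|R| > \kappa/4$ and $k/4 \le |S| < k$. We condition on such sets, and let $v = 1_S/\sqrt{|S|}$.

Let $\eta = 1/L$. Replace each one in the matrix by a draw from $\nn(\eta,1)$, and each zero by a draw from the density proportional to $\{2\phi(x) - \phi(x - \eta)\}_+$, obtained by rejection sampling. The negative part of this function is supported on $x > L\log 2$, so its mass decays faster than any power of $n$. Up to total variation $o(1)$, the matrix is now standard Gaussian if there is no clique, and is $\eta\, 1_R1_S^T$ plus a standard Gaussian matrix otherwise.

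We carry out the following construction for each of the at most $N^3$ guesses $(i_0,j_1,j_2)$ at a row $i_0 \in R$ and at the sizes $j_1 = |R| - 1$ and $j_2 = |S|$. Set aside row $i_0$, as a vector $m_0$. Multiply the matrix of the other $N' = N/2 - 1$ rows on the left by a uniformly random orthogonal matrix, and call the resulting rows $m_1, \ldots, m_{N'}$. If there is a clique and the guess is correct,
\[
m_0 = \eta\sqrt{j_2}\,v + E_0, \qquad m_i = \eta\sqrt{j_1j_2}\; o_i\, v + E_i \quad (1 \le i \le N'),
\]
where $o$ is uniform on the unit sphere in $\RR^{N'}$, and the $E_i$ are independent standard Gaussian vectors, independent of $o$. Draw $\Xi$ independently from the chi distribution with $N'$ degrees of freedom. Then the $Z_i = \Xi\, o_i$ are independent standard Gaussians.

Now simulate $N_0 = 2n\lceil L^2 \rceil \le N'$ independent copies $(D_i,Y_i,\mu_i,\varsigma_i)$, and put
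\[
t_i = \frac{\sqrt2\, \Xi\, \varsigma_i}{\eta\sqrt{j_1j_2}}, \qquad x = \frac{\sqrt2}{\eta\sqrt{j_2}}\,(\mu_1, \ldots, \mu_{N_0})^T.
\]
With fresh standard Gaussian matrices $E'$ and $E''$, form the $N_0 \times (p-2)$ matrices
\[
W' = \Big( t_i m_i^T + \sqrt{1 - t_i^2}\, E'_{i\cdot} \Big)_{i \le N_0}, \qquad W'' = x\, m_0^T + (I - xx^T)^{1/2}E''.
\]
Let $W_i$ be the $i$-th row of $(W' + W'')/\sqrt2$. If $\max_i t_i > 1$ or $\norm{x}_2 > 1$, draw the $W_i$ as fresh standard Gaussians instead.

If there is no clique, then for every guess the $W_i$ are standard Gaussian and independent of the simulated variables. The $(D_i,W_i,Y_i)$ are thus $N_0$ independent draws from $Q$.

If there is a clique and the guess is correct, we use \eqref{eq:sizes}, $\Xi^2 = O_P(N)$ and $\sum_i Y_i = O_P(\nu L^2)$ to get
\[
\max_i t_i^2 = O_P\Big(\frac{N\delta L^2}{\kappa k}\Big) = O_P(n^{-\epsilon}L^2), \qquad \norm{x}_2^2 = O_P\Big(\frac{\nu r^2L^4}{k}\Big) = O_P(n^{-2\epsilon}L^4).
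\]
So the exceptional case has probability $o(1)$. Outside it, condition on $o$, $\Xi$ and the simulated variables. The rows of $W'$ have means $\sqrt2\,\varsigma_iZ_iv$, and those of $W''$ have means $\sqrt2\,\mu_iv$. The two noise matrices are independent and standard Gaussian; for $W''$, each column has covariance $xx^T + (I - xx^T) = I$. This is the representation \eqref{eq:rep}. The output is therefore within total variation $o(1)$ of $N_0$ independent draws from $\tilde P_v$.

Our final step is the test. Let $\Delta = n^{-5\epsilon}e_2(1)$, so that $\tau(Q) > 2\Delta$ for large $n$. Suppose that a polynomial-time estimator has $\sup_{\pp} P(|\htau - \tau| > \Delta) \le 1/3$ for infinitely many $n$. For each guess, split the output into $\lceil L^2 \rceil$ samples of size $2n$ and apply the estimator to each. Report a clique if, for some guess, more than half of the estimates satisfy $|\htau| \le \Delta$.

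Without a clique, each estimate does so with probability at most $1/3$. By Hoeffding's inequality, the test errs with probability at most $N^3e^{-L^2/18} + o(1) \to 0$. With a clique and the correct guess, each estimate does so with probability at least $2/3 - o(1)$, by \eqref{eq:tv}, and the error probability again tends to zero. The test runs in polynomial time, which contradicts the conjecture. \qed

\paragraph{Proof of Corollary \ref{coro:main}.}
For $m \ge 3$, $e_m(1) \le (k/\nu)^{3/2}$. If $a + b \ge 1$, this is $O(e_2(1))$. Otherwise $a < 2/5 \le 2b/3$, and it is $o(\nu^{-1/2})$. Also, $e_1(1) \le e_2(1)$ if $k \ge \sqrt\nu$, and $e_1(1) \le n^{-1/2}$ otherwise. Theorem~\ref{theo:upper} with $t=1$ thus gives the rate $\nu^{-1/2} + e_2(1)$ up to logarithms, and Theorems~\ref{theo:stat} and~\ref{theo:clique} give the matching lower bound.

By Theorems~\ref{theo:upper} and~\ref{theo:stat}, the minimax rate is $\nu^{-1/2}(1 + kL/\sqrt n)$, which is of order $\nu^{-1/2}$ exactly when $a < 1/2$. If $a < (1+b)/4$, then also $a < \min\{1/2, 2b/3\}$, and \eqref{eq:B} with $m = 2$ and $t = 1$ is $o(\nu^{-1/2})$. If $a > (1+b)/4$, then $e_2(1)$ exceeds $\nu^{-1/2}$ by a power of $n$. For an affine link, \eqref{eq:B} with $m = t = 1$ reduces to $L^Ck/\sqrt{n\nu}$, which is $o(\nu^{-1/2})$ for $a<1/2$. \qed

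\begin{thebibliography}{99}

\bibitem[Alon et~al.(1998)]{alon1998}
N.~Alon, M.~Krivelevich and B.~Sudakov. Finding a large hidden clique in a random graph. \emph{Random Structures \& Algorithms}, 13, 1998.

\bibitem[Athey et~al.(2018)]{athey2018}
S.~Athey, G.~W. Imbens and S.~Wager. Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. \emph{Journal of the Royal Statistical Society, Series B}, 80, 2018.

\bibitem[Azar and Nadler(2024)]{azar2024}
E.~Azar and B.~Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.

\bibitem[Berthet and Rigollet(2013)]{berthet2013}
Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In \emph{Conference on Learning Theory}, 2013.

\bibitem[Bonhomme et~al.(2024)]{bonhomme2024}
S.~Bonhomme, K.~Jochmans and M.~Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024.

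\bibitem[Brennan et~al.(2018)]{brennan2018}
M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{Conference on Learning Theory}, 2018.

\bibitem[Cai and Guo(2017)]{cai2017}
T.~T. Cai and Z.~Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Annals of Statistics}, 45, 2017.

\bibitem[Choo and d'Orsi(2021)]{choo2021}
D.~Choo and T.~d'Orsi. The complexity of sparse tensor PCA. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Diakonikolas et~al.(2017)]{diakonikolas2017}
I.~Diakonikolas, D.~M. Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Foundations of Computer Science}, 2017.

\bibitem[Ding et~al.(2024)]{ding2024}
Y.~Ding, D.~Kunisky, A.~S. Wein and A.~S. Bandeira. Subexponential-time algorithms for sparse PCA. \emph{Foundations of Computational Mathematics}, 24, 2024.

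\bibitem[Donoho(1994)]{donoho1994}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 1994.

\bibitem[Gu et~al.(2026)]{gu2026}
Y.~Gu, Q.~Yin, T.~Cai and J.~Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

\bibitem[Hirshberg and Wager(2018)]{hirshberg2018}
D.~A. Hirshberg and S.~Wager. Debiased inference of average partial effects in single-index models. arXiv:1811.02547, 2018.

\bibitem[Hirshberg and Wager(2021)]{hirshberg2021}
D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Javanmard and Montanari(2014)]{javanmard2014}
A.~Javanmard and A.~Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Kunisky et~al.(2019)]{kunisky2019}
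D.~Kunisky, A.~S. Wein and A.~S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Ma and Wu(2015)]{ma2015}
Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Annals of Statistics}, 43, 2015.

\bibitem[Mackey et~al.(2018)]{mackey2018}
L.~Mackey, V.~Syrgkanis and I.~Zadik. Orthogonal machine learning: Power and limitations. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Powell et~al.(1989)]{powell1989}
J.~L. Powell, J.~H. Stock and T.~M. Stoker. Semiparametric estimation of index coefficients. \emph{Econometrica}, 57, 1989.

\bibitem[Rudelson and Zhou(2013)]{rudelson2013}
M.~Rudelson and S.~Zhou. Reconstruction from anisotropic random measurements. \emph{IEEE Transactions on Information Theory}, 59, 2013.

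\bibitem[Wang(2020)]{wang2020}
H.~Wang. Logistic regression for massive data with rare events. arXiv:2006.00683, 2020.

\bibitem[Wooldridge and Zhu(2020)]{wooldridge2020}
J.~M. Wooldridge and Y.~Zhu. Inference in approximately sparse correlated random effects probit models with panel data. \emph{Journal of Business \& Economic Statistics}, 38, 2020.

\bibitem[Xie and Huang(2026)]{xie2026}
J.~Xie and D.~Huang. Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360, 2026.

\bibitem[Zhang and Zhang(2014)]{zhang2014}
C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B}, 76, 2014.

\end{thebibliography}

\end{document}
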